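\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}

\title{On the exact order of approximation of reachable sets for smooth singularly perturbed and sampled control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider singularly perturbed control systems with twice continuously differentiable data and an unconstrained slow state. The fast subsystem either is contracting, or is independent of the slow state and controllable in bounded time. We prove that, on a finite horizon, the reachable set of the slow state and the accumulated cost is within Hausdorff distance $O(\epsilon^{2/3})$ of that of the averaged system. Long run average optimal values obey the same estimate under an additional condition, which stable weakly coupled systems satisfy. Examples show that the exponent $2/3$ is attained in both directions, and that whole trajectories may be no closer than $c\epsilon^{1/2}$. The proof rests on a cut-and-paste theorem for time dependent $C^{1,1}$ vector fields. This theorem also shows that, for a control-affine system with $C^{1,1}$ fields and any convex compact control set, controls that are constant on a uniform mesh of size $h$ approximate the reachable set to order $h^2$. No commutativity, strong convexity or regularity of controls is required.
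\end{abstract}

\section{Introduction and preliminaries}\label{S1}

The slow state of a singularly perturbed (SP) control system can be driven by rapid oscillations of the control and of the fast state. The limit of such a system is an averaged system, whose controls are limit occupational measures of the fast subsystem. Conditions for the validity of this limit can be found in \cite{AB}, \cite{AG}, \cite{G92}, \cite{G04}, \cite{GN} and \cite{Gr97}.

Gaitsgory, Manic and Rossomakhine \cite{GMR}, continuing \cite{GR}, used the averaged system to construct near optimal controls for long run average problems. They divide time into windows of length $h$, where $\epsilon\ll h\ll1$, and run one member of an average control generating (ACG) family in each window. Their theorem gives convergence without a rate. It leaves open how accurately the averaged system describes what the SP system can do, and how long the windows should be.

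The usual comparison of trajectories loses $O(h)$ by freezing the slow state in a window, and $O(\epsilon/h)$ at best by changing fast regimes. It therefore cannot go beyond the order $\epsilon^{1/2}$. Grammel \cite{Gr03} obtained the order $\epsilon^{1/3}$ under transitivity conditions on the fast subsystem. Han and Jang \cite{HJ}, building on Tran and Yu \cite{TY}, obtained the order $\epsilon^{1/2}$ for the value functions arising in multiscale homogenization of convex Hamilton--Jacobi equations.

We show that the barrier $\epsilon^{1/2}$ is real for trajectories, but that \emph{reachable sets} converge with the exact order $\epsilon^{2/3}$ (Theorem \ref{T-main}). We need smooth data, an unconstrained slow state, and a fast subsystem that either is contracting, or is independent of the slow state and controllable in bounded time. In the first case the system may be fully coupled. The windows used have length of order $\epsilon^{1/3}$. The same order follows for long run average values of smooth systems that satisfy the stability conditions of \cite[Section 6]{GMR} and have no active constraint on the slow state (Theorem \ref{T-long}).

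The main difficulty is present even without a fast subsystem. If a control is replaced by its means over windows of length $h$, Lie bracket terms move the endpoint by $O(h)$. Can another piecewise constant control reach the original endpoint up to $O(h^2)$? Veliov obtained second order approximations for strongly convex and for linear differential inclusions \cite{V89}, \cite{V92}. He also obtained orders higher than one for control-affine systems under additional conditions, such as commutativity of the controlled fields \cite{V97}, \cite{V10}. We know of no earlier answer in general. Corollary \ref{C-sampled} gives a positive one for all control-affine systems with $C^{1,1}$ fields and convex compact control sets.

Both results follow from a theorem on cutting and pasting (Theorem \ref{T-splice}), in which no optimality is assumed. The idea is to compensate the bracket terms instead of estimating them. They are the areas of small loops described by the control. Repeating or omitting a bounded number of short segments in each window creates larger loops, whose areas can outweigh the small ones in any prescribed direction. An approximate convexity property then gives control of all directions at once.

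Several ingredients are borrowed. The second order expansion of the endpoint in terms of primitives of the variation goes back to Goh \cite{Goh}; see also \cite{AS}, where the generation of brackets by loops is treated as well. The extraction of a prescribed fraction of a curve with boundedly many cuts was used by Burago \cite{B}, and then in \cite{TY} and \cite{HJ}. The balance of $h^2$ and $\epsilon/h$ in Example \ref{E1} is the one found by M\"uller \cite{M} in a variational model of microstructure.

The paper has seven sections. In Section \ref{S2}, we introduce the SP and averaged systems and state the theorem on reachable sets. In Section \ref{S3}, we apply it to long run average problems. Section \ref{S4} contains the cut-and-paste theorem and its consequences for sampled controls. Section \ref{S5} contains the examples. Theorems \ref{T-splice} and \ref{T-main} are proved in Sections \ref{S6} and \ref{S7}.

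We end this section with notation and a lemma. The Hausdorff distance is denoted by $\rho_H$, the convex hull by $\co$, and the Lebesgue measure of a set $J\subset\R$ by $|J|$. Constants $C$ may change from line to line. Stromquist and Woodall \cite{SW} proved that, given $k$ nonatomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $k$ intervals has measure $\theta$ for each of them. We use this as follows.

\begin{Lemma}\label{L-SW}
Let $J$ be a bounded interval, let $b:J\to\R^k$ be bounded and measurable, and let $\theta\in[0,1]$. There is a union $D\subset J$ of at most $k+1$ disjoint intervals such that $|D|=\theta|J|$ and $\int_Db\,dt=\theta\int_Jb\,dt$.
\end{Lemma}

\begin{proof}
Apply the cited theorem to the normalizations of $dt$ and of $(1+\sup|b|+b_l(t))\,dt$, $l=1,\dots,k$.
\end{proof}

\section{Singularly perturbed and averaged systems and their reachable sets}\label{S2}

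Let $U$ be a compact metric space and let $Y\subset\R^m$ be compact. The SP system is
\begin{equation}\label{SP}
\epsilon y'(t)=f(u(t),y(t),z(t)),\qquad z'(t)=g(u(t),y(t),z(t)),
\end{equation}
where $z(t)\in\R^n$ and the control $u(\cdot)$ is measurable with values in $U$. The running cost is $G(u,y,z)$. The associated system is
\begin{equation}\label{assoc}
y'(\tau)=f(u(\tau),y(\tau),z),\qquad z=\mathrm{const}.
\end{equation}
A control and a corresponding solution of either system are called \emph{admissible} if $y$ stays in $Y$. No constraint is imposed on $z$.

\begin{Assumption}\label{A-smooth}
The functions $f,g,G$ and their first and second derivatives in $(y,z)$ are continuous on $U\times\R^m\times\R^n$. Also, $|g(u,y,z)|\le C(1+|z|)$ on $U\times Y\times\R^n$.
\end{Assumption}

\begin{Assumption}\label{A-fast}
One of the following conditions holds.

(S) There is a symmetric positive definite matrix $A_1$ such that
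\begin{equation}\label{contr}
(f(u,y_1,z)-f(u,y_2,z))^TA_1(y_1-y_2)\le-|y_1-y_2|^2\qquad\forall\,u,y_1,y_2,z .
\end{equation}
The set $Y$ is forward invariant for $y'=f(u(\tau),y,z(\tau))$, for every control and every continuous $z(\cdot)$.

(C) The system is weakly coupled, that is, $f=f(u,y)$. An admissible solution of \eqref{assoc} on $[0,\infty)$ starts from each point of $Y$. There is $S_0$ such that each point of $Y$ can be steered admissibly to any other in time at most $S_0$.
\end{Assumption}

The occupational measure of an admissible pair of \eqref{assoc} on $[0,S]$ is $S^{-1}\int_0^S\delta_{(u(\tau),y(\tau))}\,d\tau$. Let $W(z)$ be the set of all weak$^*$ limits of sequences of such measures with $S\to\infty$. This is the limit occupational measures set. Conditions under which it is described by the linear constraints used in \cite{GMR} are given in \cite{G04}; we will not need that description. Put
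\[
\tilde g(\mu,z)=\int g(u,y,z)\,\mu(du,dy),\qquad \tilde G(\mu,z)=\int G(u,y,z)\,\mu(du,dy).
\]
The \emph{averaged system}, with the accumulated cost $\gamma$ as an additional state, is
\begin{equation}\label{aver}
(z'(t),\gamma'(t))\in\{(\tilde g(\mu,z(t)),\tilde G(\mu,z(t))):\ \mu\in W(z(t))\},\qquad z(0)=z_0,\quad\gamma(0)=0 .
\end{equation}
Let $\tilde R(T,z_0)$ be the set of endpoints $(z(T),\gamma(T))$ of its solutions. Let $R_\epsilon(T,y_0,z_0)$ be the set of points $\big(z(T),\int_0^TG(u,y,z)\,dt\big)$ given by the admissible solutions of \eqref{SP} that start at $(y_0,z_0)$.

\begin{Theorem}\label{T-main}
Let Assumptions \ref{A-smooth} and \ref{A-fast} hold. For every $T>0$ and every bounded $Z\subset\R^n$ there is $C$ such that
\begin{equation}\label{main}
\rho_H\big(R_\epsilon(T,y_0,z_0),\tilde R(T,z_0)\big)\le C\epsilon^{2/3}\qquad\forall\,\epsilon\in(0,1],\ y_0\in Y,\ z_0\in Z .
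\end{equation}
\end{Theorem}

\begin{proof}
See Section \ref{S7}.
\end{proof}

In particular, the infima of a locally Lipschitz function over the two sets differ by $O(\epsilon^{2/3})$. The theorem also applies to problems with terminal constraints and, after enlarging $z$, with smooth integral constraints. Each feasible process of either system has a counterpart in the other whose cost and constrained quantities differ by $O(\epsilon^{2/3})$. No constraint qualification is needed.

\section{Problems with long run average optimality criteria}\label{S3}

Define
\[
V^*(\epsilon,y_0,z_0)=\inf\ \liminf_{T\to\infty}\frac1T\int_0^TG(u,y,z)\,dt,\qquad
\tilde V^*(z_0)=\inf\ \liminf_{T\to\infty}\frac{\gamma(T)}T ,
\]
the infima being over admissible solutions of \eqref{SP} and over solutions of \eqref{aver}. Let $V^\epsilon_T(y_0,z_0)$ and $\tilde V_T(z_0)$ be the corresponding infima of the cost accumulated on $[0,T]$.

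\begin{Assumption}\label{A-slow}
There are a compact set $Z\subset\R^n$ and $T_0>0$ such that:

(i) for all solutions of \eqref{aver} with $z_0\in Z$, the points $z(T_0)$ lie in a fixed compact subset of the interior of $Z$;

(ii) the functions $\tilde V_T$, $T>0$, have a common Lipschitz constant on $Z$.
\end{Assumption}

This assumption follows from the stability condition on the averaged system used in \cite[Section 6]{GMR}.

\begin{Proposition}\label{P-stable}
Let Assumptions \ref{A-smooth} and \ref{A-fast} hold with $f=f(u,y)$, so that $W(z)=W$. Suppose that, for a symmetric positive definite matrix $A_2$,
\[
(\tilde g(\mu,z_1)-\tilde g(\mu,z_2))^TA_2(z_1-z_2)\le-|z_1-z_2|^2\qquad\forall\,\mu\in W,\ z_1,z_2\in\R^n .
\]
Then Assumption \ref{A-slow} holds with $T_0=1$ and $Z=\{z:z^TA_2z\le r\}$, for every sufficiently large $r$.
\end{Proposition}

\begin{proof}
We have $z^TA_2\tilde g(\mu,z)\le-|z|^2+C|z|$. This gives (i) and the forward invariance of $Z$. By Filippov's lemma, each solution of \eqref{aver} is generated by a measurable $\mu(\cdot)$ with values in $W$. Two solutions with the same $\mu(\cdot)$ satisfy $|z_1(t)-z_2(t)|\le Ce^{-ct}|z_1(0)-z_2(0)|$ with $c>0$. Since $G$ is Lipschitz in $z$ on $U\times Y\times Z$, (ii) follows.
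\end{proof}

\begin{Theorem}\label{T-long}
Let Assumptions \ref{A-smooth}, \ref{A-fast} and \ref{A-slow} hold. Then $\tilde V^*(z_0)=\tilde V^*$ is constant on $Z$ and, for all sufficiently small $\epsilon$,
\[
|V^*(\epsilon,y_0,z_0)-\tilde V^*|\le C\epsilon^{2/3}\qquad\forall\,(y_0,z_0)\in Y\times Z .
\]
\end{Theorem}

\begin{proof}
By \eqref{main} and Assumption \ref{A-slow}(i), if $\epsilon$ is small, every admissible SP solution starting in $Y\times Z$ lies in this set at the times $kT_0$. Let $d_k=\sup_{Y\times Z}|V^\epsilon_{kT_0}-\tilde V_{kT_0}|$. Apply the dynamic programming principle on $[0,T_0]$ to both systems. By \eqref{main} and Assumption \ref{A-slow}(ii), we get $d_{k+1}\le d_k+C\epsilon^{2/3}$. Hence $d_k\le Ck\epsilon^{2/3}$.

For $T=kT_0$ we have
\[
T^{-1}\inf_{Y\times Z}V^\epsilon_T\ \le\ V^*(\epsilon,y_0,z_0)\ \le\ T^{-1}\sup_{Y\times Z}V^\epsilon_T .
\]
The first inequality is obtained by cutting a solution into parts of duration $T$, and the second by concatenating almost optimal parts. The same inequalities hold for the averaged system. The oscillation of $\tilde V_T$ on $Z$ is bounded independently of $T$, so both assertions follow as $k\to\infty$.
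\end{proof}

\section{Splices; second order approximation by sampled controls}\label{S4}

Fix $d$ and $\Lambda$. Let $\mathcal F$ be the convex set of $C^1$ vector fields $v$ on $\R^d$ for which $|v|$, $\|Dv\|$ and the Lipschitz constant of $Dv$ are at most $\Lambda$. We give $\mathcal F$ the topology of locally uniform convergence of $v$ and $Dv$.

A \emph{signal} is a map $a$ from an interval to $\mathcal F$ such that $a(t)(x)$ is measurable in $t$ for each $x$. Fix $T>0$ and $x_0\in\R^d$. For a signal on $[0,T]$, let $E(a)=x(T)$, where
\begin{equation}\label{ode}
x'(t)=a(t)(x(t)),\qquad x(0)=x_0 .
\end{equation}
Given $N$, put $h=T/N$, and call the intervals $I_k=[(k-1)h,kh]$ \emph{windows}. Let $Pa$ be the signal equal on each window to the mean of $a$ over that window.

\begin{Definition}
A \emph{segment} of $a$ is its restriction to a subinterval. A \emph{$k$-splice} of $a$ is a concatenation of at most $k$ translated segments of $a$. Parts of $a$ may be omitted or used more than once.
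\end{Definition}

In general $E(a)-E(Pa)$ is of order $h$. The next theorem says that this error can be removed from either side with $O(N)$ cuts.

\begin{Theorem}\label{T-splice}
There is $C$, depending only on $d$, $\Lambda$ and $T$, with the following property. For every $x_0$, every $N$ and every signal $a$ on $[0,T]$, there are $CN$-splices $a^\flat$ and $a^\sharp$ of $a$, defined on $[0,T]$, such that
\[
|E(Pa^\flat)-E(a)|\le CN^{-2},\qquad |E(a^\sharp)-E(Pa)|\le CN^{-2}.
\]
\end{Theorem}

\begin{proof}
See Section \ref{S6}.
\end{proof}

\begin{Proposition}\label{P-library}
Let $\mathcal B$ be a set of signals of duration $h$. Let $\bar a$ be a signal on $[0,T]$ with values in the closed convex hull of the means of the members of $\mathcal B$. Then there is a concatenation $c$ of at most $CN$ segments of members of $\mathcal B$, defined on $[0,T]$, such that $|E(c)-E(\bar a)|\le CN^{-2}$. Here $C$ depends only on $d$, $\Lambda$ and $T$.
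\end{Proposition}

\begin{proof}
Put $\alpha=P\bar a^\flat$, so that $|E(\alpha)-E(\bar a)|\le Ch^2$, and let $x(\cdot)$ be the trajectory of $\alpha$. For the window $I_k$, call $(v,Dv)$ evaluated at $x((k-1)h)$ the jet of $v$. The jet of the value of $\alpha$ on $I_k$ lies in the closed convex hull of the mean jets of the members of $\mathcal B$. By Carath\'eodory's theorem, it is within $h^2$ of a convex combination of $q=1+d+d^2$ of them, with weights $\theta_l$.

By Lemma \ref{L-SW}, the $l$th member has at most $q$ segments that together have duration $\theta_lh$ and carry the fraction $\theta_l$ of the integral of its jet. Fill $I_k$ with all these segments. This defines a signal $a$ with at most $q^2$ segments in each window. Taylor's formula gives $|(Pa-\alpha)(t)(x(t))|\le Ch^2$, and Gronwall's lemma gives $|E(Pa)-E(\alpha)|\le Ch^2$.

Take $c=a^\sharp$. A segment of $a$ of duration $s$ consists of at most $q^2(s/h+2)$ segments of members of $\mathcal B$. Hence $c$ consists of $O(N)$ such segments.
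\end{proof}

\begin{Corollary}\label{C-sampled}
Consider $x'=F(u,x)$, $x(0)=x_0$, on $[0,T]$, where $F$ is continuous and $F(u,\cdot)\in\mathcal F$ for all $u\in U$. There is $C=C(d,\Lambda,T)$ such that the following hold for every $N\ge1$.

(i) Let $U$ be a convex compact subset of a Euclidean space and let $F$ be affine in $u$. Then every reachable point is within $CN^{-2}$ of a point reached by a control that is constant on each window.

(ii) For arbitrary compact $U$, every point reachable by a relaxed (measure valued) control is within $CN^{-2}$ of a point reached by a piecewise constant $U$-valued control with at most $N$ pieces.
\end{Corollary}

\begin{proof}
In (i), if $a$ is generated by a control, then so are $a^\flat$ and $Pa^\flat$. For (ii), apply Proposition \ref{P-library} to the constant signals $F(u,\cdot)$, with $N$ divided by a constant. For bounded $N$ the assertion is trivial.
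\end{proof}

Both orders are exact. For (i), take the reachable set of $\big(\int_0^1u\,dt,\int_0^1tu\,dt\big)$ with $|u|\le1$. Sampling lowers the maximum of $\int_0^1(t-h/2)u\,dt$ by $h^2/4$. For (ii), take $x_1'=u\in\{-1,1\}$, $x_2'=x_1^2$, $x(0)=0$. A relaxed control gives $x_2(1)=0$, while $N$ pieces give $x_2(1)\ge1/(12N^2)$.

\section{Sharpness of the estimates}\label{S5}

The first two examples satisfy the hypotheses of Proposition \ref{P-stable}. In the first the SP system does worse than the averaged one by the order $\epsilon^{2/3}$, and in the second it does better by this order.

\begin{Example}\label{E1}
Let $U=Y=[-1,1]$ and
\[
\epsilon y'=-y+u,\qquad z'=-z+y,\qquad G=z^2+1-y^2 .
\]
Condition (S) holds. The measure $\frac12(\delta_{(1,1)}+\delta_{(-1,-1)})$ belongs to $W$, so $\tilde V^*=0$ and $(0,0)\in\tilde R(T,0)$. We claim that
\begin{equation}\label{ex1}
V^*(\epsilon,y_0,z_0)=(3\epsilon/2)^{2/3}(1+o(1)).
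\end{equation}
Define $\lambda\in(0,1)$ by $\frac23\lambda^{3/2}=(1-\lambda)\epsilon$, and put
\[
\eta(z)=\int_0^z(\lambda-s^2)_+\,ds,\qquad \psi(y,z)=y\,\eta(z)-\tfrac12(1-\lambda)\epsilon y^2 .
\]
Then $|\eta|\le(1-\lambda)\epsilon$. Since $|u-y|\le1-uy$, we have $|u-y|+y(u-y)\le1-y^2$. Thus, along any solution,
\[
\frac{d\psi}{dt}\ge-(1-\lambda)(1-y^2)+\eta'(z)(y^2-yz)\ge-(1-y^2)+(1-\sqrt\lambda)\,\eta'(z).
\]
It follows that $G+d\psi/dt\ge\lambda(1-\sqrt\lambda)$, and hence
\[
\int_0^TG\,dt\ge T\lambda(1-\sqrt\lambda)-3\epsilon .
\]
This gives the lower bound in \eqref{ex1}. It also shows that $(0,0)$ is at distance at least $c\epsilon^{2/3}$ from $R_\epsilon(T,y_0,0)$ for small $\epsilon$, with $c>0$.

For the upper bound, let $u$ alternate between $1$ and $-1$ at intervals $h=(12\epsilon)^{1/3}$. Each switching contributes $(2+o(1))\epsilon$ to $\int(1-y^2)\,dt$. The periodic response $z$, which attracts all solutions, differs by $O(h^2)$ from a triangular wave of amplitude $h/2$. The average cost is $(2\epsilon/h+h^2/12)(1+o(1))$, which proves \eqref{ex1}.

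If $z^2$ is replaced by $|z|$ in $G$, the same argument with $\eta'(z)=(\lambda-|z|)_+$ and $\lambda^2/2=(1-\lambda)\epsilon$ gives $V^*\ge\lambda(1-\lambda)\sim(2\epsilon)^{1/2}$. So Lipschitz continuity of the data would not be enough.
\end{Example}

The next two examples share a fast subsystem. Its state is $(\theta,r,w)\in(\R/2\pi\mathbb Z)\times[0,1]\times[0,6]$, the circle being embedded in the plane. The associated system is
\begin{equation}\label{gate}
\theta'=r^3+\varphi(w)u_1,\qquad r'=\varphi(w)u_2,\qquad w'=u_3,\qquad |u_i|\le1,
\end{equation}
where $\varphi$ is smooth, vanishes for $w\le5$, and equals $1$ at $w=6$. Condition (C) holds: one raises $w$ to $6$, adjusts $r$ and then $\theta$, and lowers $w$ with $u_1=u_2=0$.

Given an admissible solution on $[0,S]$, call a component of $\{\tau:w(\tau)<5\}$ \emph{active} if $w<1$ somewhere on it. On such a component $r$ is constant and $\theta'=r^3$. Each active component, except possibly the first, begins with four units of time during which $w\ge1$.

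\begin{Example}\label{E2}
Take a smooth $\psi:\R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Identify $\R^2$ with $\mathbb C$, and let
\[
b=\psi(w)(1+r^2)e^{i\theta},\qquad z'=-z+b,\qquad G=-\operatorname{Im}(\bar zb).
\]
We first show that $|\int b\,d\mu|\le1$ for $\mu\in W$. Fix $\theta_0$, and put $H=\operatorname{Re}(e^{-i\theta_0}b)-1$. Then
\[
H\le(1+r^2)(\cos(\theta-\theta_0))_+-1 .
\]
The right-hand side has negative mean in $\theta$, is at most $r^2$, and is positive only on an arc of length at most $2\sqrt3\,r$. Hence $\int H\,d\tau\le4$ on any subinterval of an active component. Also $H=-1$ when $w\ge1$. Therefore $\int_0^SH\,d\tau\le4$, which proves the claim.

Both systems satisfy the identity
\[
G-\frac12\frac{d}{dt}|z|^2=\frac12|z'-iz|^2-\frac12|b|^2,
\]
with $G$ and $b$ replaced by their $\mu$-means in the averaged system. Thus
\[
\gamma-\tfrac12|z|^2+\tfrac12|z_0|^2\ge-T/2\quad\text{on }\tilde R(T,z_0),\qquad\text{and}\qquad\tilde V^*\ge-\tfrac12 .
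\]
The SP system has the solution $u=0$, $w=0$, $r=\epsilon^{1/3}$, $\theta=t$, $z=b/(1+i)$. Along it $|z|$ is constant and $G=-\frac12(1+\epsilon^{2/3})^2$. Its endpoint is therefore at distance at least $c\epsilon^{2/3}$ from $\tilde R(T,z(0))$. By controllability of \eqref{gate} and stability of the slow equation, the same average cost can be attained from any initial state. Hence
\[
V^*(\epsilon,y_0,z_0)\le\tilde V^*-\epsilon^{2/3}.
\]
\end{Example}

The last example shows that Theorem \ref{T-main} has no analogue for the uniform distance between trajectories.

\begin{Example}\label{E3}
Couple \eqref{gate} with
\[
z_1'=\cos\theta,\qquad z_2'=r,\qquad z_3'=r^2+w,\qquad z(0)=0 .
\]
Put $r_0=\epsilon^{1/6}$. With $u=0$ and the fast initial state $(0,r_0,0)$, the slow trajectory is
\[
z(t)=\big(\sqrt\epsilon\,\sin(t/\sqrt\epsilon),\ r_0t,\ r_0^2t\big).
\]
For every $\mu\in W$,
\begin{equation}\label{ex3}
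\Big|\int\cos\theta\,d\mu\Big|\le4r_0^{-3}\int[(r-r_0)^2+w]\,d\mu .
\end{equation}
Indeed, on an active component with $r\ge r_0/2$ we have $|\int\cos\theta\,d\tau|\le16r_0^{-3}$, and $\int w\,d\tau\ge4$ unless the component is the first one. On an active component with $r<r_0/2$ we have $1\le4r_0^{-3}(r-r_0)^2$. Outside the active components, $w\ge1$.

Suppose that an averaged trajectory $\tilde z$ with $\tilde z(0)=0$ stays within $\delta\le\sqrt\epsilon/2$ of $z$ on $[0,1]$. By \eqref{ex3}, the total variation of $\tilde z_1$ is at most
\[
4r_0^{-3}\big(\tilde z_3(1)-2r_0\tilde z_2(1)+r_0^2\big)\le12\,\delta/\sqrt\epsilon .
\]
On the other hand, $\tilde z_1$ changes by at least $\sqrt\epsilon$ between consecutive extrema of $z_1$. Its variation is thus at least $1/\pi-2\sqrt\epsilon$. Consequently $\delta\ge\sqrt\epsilon/48$ for small $\epsilon$.
\end{Example}

\section{Proof of Theorem \ref{T-splice}}\label{S6}

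After rescaling time we may take $T=1$. In this section the constants in $O(\cdot)$ depend only on $d$ and $\Lambda$, unless stated otherwise. Let $x(\cdot)$ solve \eqref{ode}, and define the matrix $\Psi$ by
\[
\Psi'(t)=-\Psi(t)\,Da(t)(x(t)),\qquad\Psi(1)=I .
\]
Put $q=1+d+d^2$. We write the points of the Euclidean space $\R^q$ as $\xi=(\xi^{(0)},\xi^{(1)},\xi^{(2)})\in\R\times\R^d\times\R^{d\times d}$. For $r\in[0,1]$ and $v\in\mathcal F$, let
\[
j_r(v)=\big(1,\,v(x(r)),\,Dv(x(r))\big),\qquad
\omega_r(\xi,\eta)=\tfrac12\Psi(r)\big(\eta^{(2)}\xi^{(1)}-\xi^{(2)}\eta^{(1)}\big).
\]
The map $\omega_r$ is bilinear and skew-symmetric, with values in $\R^d$. Both $j_r$ and $\omega_r$ are bounded and Lipschitz in $r$. Fix $\Gamma\ge1$ such that $|j_r(v)|\le\Gamma$. For a signal $c$ on an interval $J$, define its \emph{increment} and its \emph{area} by
\[
\Delta_r(c)=\int_Jj_r(c(t))\,dt,\qquad
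\beta_r(c)=\iint_{s,t\in J,\ s<t}\omega_r\big(j_r(c(s)),j_r(c(t))\big)\,ds\,dt .
\]
The first coordinate of the increment is the duration of $c$. A constant signal has zero area.

We will often use the following consequence of summation by parts. Let $\xi_i=O(L)$, and let $B_i$ be linear maps with $B_i=O(L)$ and $B_i-B_{i-1}=O(hL)$. Then, over any range of at most $N$ consecutive indices,
\begin{equation}\label{abel}
\sum_iB_i(\xi_i-\xi_{i-1})=O(L^2).
\end{equation}

Consider a partition $0=t_0<\dots<t_{N'}=1$ with $N'\le N$ and $t_i-t_{i-1}\le8h$. Let $a_i$ be the restriction of $a$ to $[t_{i-1},t_i]$. When a partition is fixed, the subscript $i$ in $j_i,\omega_i,\Delta_i,\beta_i$ stands for $r=t_{i-1}$.

\begin{Lemma}\label{L-exp}
There are linear maps $\ell_i:\R^q\to\R^d$, determined by $a$, $x_0$ and the partition, with the following property. Let a signal $c$ on $[0,1]$ be the concatenation of signals $c_1,\dots,c_{N'}$ of durations at most $16h$, and put
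\[
\xi_i=\sum_{l\le i}\big(\Delta_l(c_l)-\Delta_l(a_l)\big).
\]
If $L\ge h$ and $|\xi_i|\le L$ for all $i$, then
\begin{equation}\label{exp}
E(c)-E(a)=\sum_i\big[\ell_i(\xi_i-\xi_{i-1})+\omega_i(\xi_{i-1},\xi_i)+\beta_i(c_i)-\beta_i(a_i)\big]+O(L^2).
\end{equation}
\end{Lemma}

\begin{proof}
Let $x(t_i)+e_i$ be the state reached after $c_1,\dots,c_i$. Let $(m_i,M_i)$ be the last two components of $\Delta_i(a_i)$, and let $(v_i,V_i)$ be those of $\xi_i-\xi_{i-1}$. All four are $O(h)$. To first order,
\[
e_i=e_{i-1}+v_i+O\big(h(h+|e_{i-1}|)\big).
\]
By the discrete Gronwall lemma, $\rho_i=e_i-\xi_i^{(1)}$ satisfies
\begin{equation}\label{rho}
\rho_i=O(L),\qquad\rho_i-\rho_{i-1}=O(hL).
\end{equation}
In particular, $e_i=O(L)$.

Write $j_i(c_i(t))=(1,v(t),V(t))$, and expand the fields at $x(t_{i-1})$ in the integral equation. This gives
\[
x(t_i)+e_i-x(t_{i-1})=e_{i-1}+\int v+\Big(\int V\Big)e_{i-1}+\iint_{s<t}V(t)v(s)+O(hL^2),
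\]
where
\[
\iint_{s<t}V(t)v(s)=\frac12\Big(\int V\Big)\Big(\int v\Big)+\frac12\iint_{s<t}\big(V(t)v(s)-V(s)v(t)\big).
\]
Subtracting the same expansion for $a_i$, we obtain
\[
e_i=(I+M_i)e_{i-1}+\big[v_i+\tfrac12(M_iv_i+V_im_i)\big]+V_i\big(e_{i-1}+\tfrac12v_i\big)+D_i+O(hL^2),
\]
with $D_i=O(h^2)$ and $\Psi(t_{i-1})D_i=\beta_i(c_i)-\beta_i(a_i)$. Define $\ell_i(\xi_i-\xi_{i-1})$ as $\Psi(t_i)$ times the square bracket, which is linear in $(v_i,V_i)$. Multiply the equation by $\Psi(t_i)$, use $\Psi(t_i)(I+M_i)=\Psi(t_{i-1})+O(h^2)$, and sum. We get \eqref{exp} with
\[
\sum_i\Psi(t_{i-1})V_i\big(e_{i-1}+\tfrac12v_i\big)
\]
in place of $\sum_i\omega_i(\xi_{i-1},\xi_i)$. By \eqref{abel} and \eqref{rho}, replacing $e_{i-1}$ by $\xi^{(1)}_{i-1}$ changes this sum by $O(L^2)$. Finally,
\[
\Psi(t_{i-1})V_i\big(\xi^{(1)}_{i-1}+\tfrac12v_i\big)=\omega_i(\xi_{i-1},\xi_i)+\tfrac12\Psi(t_{i-1})\big(\xi^{(2)}_i\xi^{(1)}_i-\xi^{(2)}_{i-1}\xi^{(1)}_{i-1}\big).
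\]
Since $\Psi$ is Lipschitz, summation by parts shows that the last terms add up to $O(L^2)$.
\end{proof}

For a signal $c$ on $[0,1]$, let $\xi_k(c)$ be the sums of Lemma \ref{L-exp} for the partition into windows, with $c_k=c|_{I_k}$. For $K\ge1$, let $\mathcal C(K)$ be the set of $KN$-splices $c$ of $a$ on $[0,1]$ such that $|\xi_k(c)|\le Kh$ for all $k$. Put $E_1(c)=E(c)$ and $E_0(c)=E(Pc)$. Since $\xi_k(Pc)=\xi_k(c)$, Lemma \ref{L-exp} gives, for $c\in\mathcal C(K)$ and $\nu\in\{0,1\}$,
\begin{equation}\label{Enu}
\begin{split}
E_\nu(c)=E(a)&+\sum_k\int_{I_k}\ell_k\big(j_k(c(t))-j_k(a(t))\big)\,dt\\
&+\sum_k\big[\omega_k(\xi_{k-1}(c),\xi_k(c))+\nu\beta_k(c|_{I_k})-\beta_k(a|_{I_k})\big]+O(K^2h^2).
\end{split}
\end{equation}

\begin{Lemma}\label{L-conv}
For each $K$ there is $K'=K'(K,d,\Lambda)$ such that, for $\nu\in\{0,1\}$, every point of $\co E_\nu(\mathcal C(K))$ is within $K'h^2$ of $E_\nu(\mathcal C(K'))$.
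\end{Lemma}

\begin{proof}
In this proof constants may depend on $K$. By Carath\'eodory's theorem and at most $d$ repetitions, it suffices to treat a point $\theta E_\nu(c')+(1-\theta)E_\nu(c'')$ with $c',c''\in\mathcal C(K)$.

For $t\in I_k$, let $\Phi_c(t)$ be the integrand in the first line of \eqref{Enu} plus $h^{-1}$ times the $k$th square bracket. Thus $E_\nu(c)=E(a)+\int_0^1\Phi_c\,dt+O(h^2)$. Apply Lemma \ref{L-SW} to $\Phi_{c'}-\Phi_{c''}$ and $\theta$, obtaining a union $D$ of at most $d+1$ intervals. Put $c=c'$ on $D$ and $c=c''$ elsewhere. Then $c$ is an $O(N)$-splice of $a$, and $\xi_k(c)=O(h)$.

We claim that
\begin{equation}\label{mix}
\int_0^1\Phi_c\,dt=\int_D\Phi_{c'}\,dt+\int_{[0,1]\setminus D}\Phi_{c''}\,dt+O(h^2).
\end{equation}
The terms containing $\ell_k$ agree exactly. Only boundedly many windows contain an endpoint of $D$, and each square bracket is $O(h^2)$. The other windows form boundedly many runs, on each of which $c$ equals one of the two signals, say $c'$. On such a run, $\xi_k(c)=\xi_k(c')+\rho$ with a constant vector $\rho=O(h)$. The square brackets for $c$ and $c'$ then differ by $\omega_k(\rho,\xi_k(c')-\xi_{k-1}(c'))$. These differences add up to $O(h^2)$ by \eqref{abel}, which proves \eqref{mix}.

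By the choice of $D$, the two integrals on the right of \eqref{mix} add up to $\theta\int_0^1\Phi_{c'}\,dt+(1-\theta)\int_0^1\Phi_{c''}\,dt$. The lemma follows.
\end{proof}

Fix a unit vector $p\in\R^d$. For an interval $Q=[r,r']\subset[0,1]$, put
\[
\sigma(Q)=\max_J|p^T\beta_r(a|_J)|,
\]
the maximum being over the subintervals $J$ of $Q$.

\begin{Lemma}\label{L-area}
If $c$ is a $k$-splice of $a|_Q$, then $|p^T\beta_r(c)|\le6k^2\sigma(Q)$.
\end{Lemma}

\begin{proof}
The area of a concatenation of signals $c_1,\dots,c_k$ is
\[
\sum_l\beta_r(c_l)+\sum_{l<l'}\omega_r(\Delta_r(c_l),\Delta_r(c_{l'})).
\]
Put $X(t)=\Delta_r(a|_{[r,t]})$. Applying this identity to $a|_{[r,s]}$ and $a|_{[s,t]}$ gives $|p^T\omega_r(X(s),X(t))|\le3\sigma(Q)$ for $s,t\in Q$. The increment of a segment is a difference of two values of $X$. Hence each cross term contributes at most $12\sigma(Q)$, and the total is at most $(k+6k(k-1))\sigma(Q)$.
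\end{proof}

The next lemma is the main step.

\begin{Lemma}\label{L-desc}
There is $K=K(d,\Lambda)$ such that, for every $N\ge K$ and every unit vector $p$, some $c\in\mathcal C(K)$ satisfies
\[
\max_{\nu=0,1}p^TE_\nu(c)\le\min_{\nu=0,1}p^TE_\nu(a)+Kh^2 .
\]
\end{Lemma}

\begin{proof}
Consider the two partitions of $[0,1]$ by the points of $8h\mathbb Z$ and of $4h+8h\mathbb Z$. Their intervals will be called cells. Every subinterval of $[0,1]$ of length at most $4h$ lies in a cell of one of them. Choose the partition for which the sum of $\sigma(Q)$ over its cells is larger. Denote this sum by $\Sigma$ and the cells by $Q_i=[t_{i-1},t_i]$, $i=1,\dots,N'$. Put
\[
k_0=(q+4)(q+1)+1,\qquad\lambda=128\,q\,\Gamma\,(774k_0^2+9),\qquad L=\lambda h,\qquad\kappa=\frac1{256\,\Gamma hL},
\]
and assume that $N\ge32\lambda$.

\emph{Step 1: rotations.} On $Q_i$ let $b(t)=j_i(a(t))$. Let $J_i\subset Q_i$ attain the maximum in $\sigma(Q_i)$, and define the skew-symmetric $q\times q$ matrix
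\[
A_i=\iint_{s,t\in J_i,\ s<t}\big(b(t)b(s)^T-b(s)b(t)^T\big)\,ds\,dt,\qquad\|A_i\|\le64\Gamma^2h^2 .
\]
For a matrix $B$ and an orthonormal basis $(e_l)$ of $\R^q$, the sum $\sum_lp^T\omega_i(e_l,Be_l)$ is a trace. It does not depend on the basis, and it vanishes when $B$ is symmetric. For $B=A_i$ it equals $2p^T\beta_i(a|_{J_i})$. We can therefore choose the sign in $S_i=\pm\kappa A_i$ so that
\begin{equation}\label{trace}
\sum_lp^T\omega_i(e_l,S_ie_l)=-2\kappa\,\sigma(Q_i).
\end{equation}
Since $\|S_i\|\le\Gamma/(4\lambda)<1$, the matrix $I+S_i^2$ has a symmetric positive definite square root $H_i$, which commutes with $S_i$. The matrix $\Theta_i=H_i+S_i$ is orthogonal, and
\begin{equation}\label{factor}
\Theta_i-I=S_i\big(I+S_i(I+H_i)^{-1}\big).
\end{equation}
Let $\zeta_0$ be one of the $2q$ vectors $\pm Le_l$, and put $\zeta_i=\Theta_i\zeta_{i-1}$. As $\zeta_0$ runs through these vectors, $\zeta_{i-1}/L$ runs through an orthonormal basis and its negative. By \eqref{trace}, the mean over $\zeta_0$ of $\sum_ip^T\omega_i(\zeta_{i-1},\zeta_i)$ is
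\begin{equation}\label{gain}
-\frac{2\kappa L^2}q\,\Sigma=-(774k_0^2+9)\,\Sigma .
\end{equation}

\emph{Step 2: realization by a splice.} By \eqref{factor}, $\zeta_i-\zeta_{i-1}=A_i\alpha_i$ with $|\alpha_i|\le2\kappa L$. Moreover,
\[
A_i\alpha_i=\int_{J_i}\big(b(s)^T\alpha_i\big)\,X_i(s)\,ds,\qquad X_i(s)=\int_{J_i}\operatorname{sgn}(t-s)\,b(t)\,dt .
\]
Since $\int_{J_i}|b(s)^T\alpha_i|\,ds\le16\Gamma h\kappa L=1/16$, this vector belongs to $\frac1{16}\co\{\pm X_i(s):s\in J_i\}$. By Carath\'eodory's theorem, there is a step function $\phi_i$ on $Q_i$, with at most $q+4$ steps, such that
\[
\zeta_i-\zeta_{i-1}=\int_{Q_i}\phi_i\,b\,dt,\qquad|\phi_i|\le1/16 .
\]
To keep the total duration equal to one, we subtract from $\phi_i$ the constant $\vartheta=\zeta^{(0)}_{N'}-\zeta^{(0)}_0$. Note that $|\vartheta|\le2L\le1/16$.

On each step of $\phi_i$, apply Lemma \ref{L-SW} to $b$ with $\theta=|\phi_i-\vartheta|$. Now run through $a|_{Q_i}$ in its natural order. Play each selected interval twice in succession if $\phi_i-\vartheta>0$ there, and omit it if $\phi_i-\vartheta<0$. This gives a $k_0$-splice $c_i$ of $a_i=a|_{Q_i}$ with
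\[
\Delta_i(c_i)-\Delta_i(a_i)=\zeta_i-\zeta_{i-1}-\vartheta\,\Delta_i(a_i).
\]
The selected intervals in $Q_i$ have total length at most $|Q_i|/8\le h$. Let $c$ be the concatenation of the $c_i$. The sums of Lemma \ref{L-exp} are
\[
\xi_i=\zeta_i+\rho_i,\qquad\rho_i=-\zeta_0-\vartheta\sum_{l\le i}\Delta_l(a_l).
\]
They are $O(L)$ and depend linearly on $\zeta_0$. Since $\xi^{(0)}_{N'}=0$, the signal $c$ has duration one.

\emph{Step 3: the gain.} We have $\rho_i=O(L)$, $\rho_i-\rho_{i-1}=O(hL)$, and
\[
\omega_i(\xi_{i-1},\xi_i)=\omega_i(\zeta_{i-1},\zeta_i)+\omega_i(\rho_{i-1},\zeta_i-\zeta_{i-1})+\omega_i(\xi_{i-1},\rho_i-\rho_{i-1}).
\]
The second terms add up to $O(L^2)$ by \eqref{abel}, and each third term is $O(hL^2)$. By Lemma \ref{L-area},
\[
\sum_i|p^T(\beta_i(c_i)-\beta_i(a_i))|\le(6k_0^2+1)\Sigma .
\]
Multiply \eqref{exp} by $p^T$ and take the mean over $\zeta_0$. The terms with $\ell_i$ cancel, because they are odd in $\zeta_0$. By \eqref{gain}, some choice of $\zeta_0$ gives
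\begin{equation}\label{down}
p^T(E(c)-E(a))\le-(768k_0^2+8)\,\Sigma+O(L^2).
\end{equation}
Fix this choice.

\emph{Step 4: passage to the windows.} The part $c_i$ starts at time $t_{i-1}+\xi_{i-1}^{(0)}=t_{i-1}+O(L)$. In the integrals defining $\xi_k(c)$, we may therefore evaluate the jets of $c_i$ and $a_i$ at $r=t_{i-1}$, with a total error $O(L)$. If $kh\in Q_i$, we may also move the upper limits to the ends of $c_i$ and $a_i$, with another error $O(L)$. Thus $\xi_k(c)=\xi_i+O(L)=O(L)$, and $c\in\mathcal C(K)$ for a suitable $K=K(d,\Lambda)$. By \eqref{Enu},
\[
E_1(c)-E_0(c)=\sum_k\beta_{(k-1)h}(c|_{I_k})+O(L^2).
\]

A window meets at most two of the parts $c_i$, since all but the first and the last have duration at least $7h$. The repetitions and omissions in one part produce time jumps of total size at most $h$. Hence $c|_{I_k}$ is a $2k_0$-splice of the restriction of $a$ to an interval of length at most $3h$. This interval lies in a cell $Q$ of one of the two partitions, at distance $O(L)$ from $I_k$. By Lemma \ref{L-area} and the Lipschitz dependence on $r$,
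\[
|p^T\beta_{(k-1)h}(c|_{I_k})|\le24k_0^2\,\sigma(Q)+O(Lh^2).
\]
Almost every instant of $a$ is played at most twice, so one cell serves at most $16$ windows. The sum of $\sigma(Q)$ over both partitions is at most $2\Sigma$. Therefore
\[
|p^T(E_1(c)-E_0(c))|\le768k_0^2\,\Sigma+O(L^2).
\]
Each $Q_i$ is a union of at most eight windows, so \eqref{Enu} also gives
\[
|p^T(E_1(a)-E_0(a))|\le8\,\Sigma+O(h^2).
\]
When these two estimates are added to \eqref{down}, the terms with $\Sigma$ cancel. Since $L=\lambda h$, the lemma follows after increasing $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-splice}]
Let $K$ be as in Lemma \ref{L-desc}. For $N<K$, take $a^\flat=a^\sharp=a$. Let $N\ge K$ and $\nu\in\{0,1\}$. By Lemma \ref{L-desc} and the separation theorem, the distance from $E_{1-\nu}(a)$ to $\co E_\nu(\mathcal C(K))$ is at most $Kh^2$. By Lemma \ref{L-conv}, there is $c\in\mathcal C(K')$ with $E_\nu(c)-E_{1-\nu}(a)=O(h^2)$. This gives $a^\flat$ when $\nu=0$ and $a^\sharp$ when $\nu=1$.
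\end{proof}

\section{Proof of Theorem \ref{T-main}}\label{S7}

The growth bound on $g$ and Gronwall's lemma give a ball containing all slow trajectories on $[0,T]$ that start in $Z$. Let $\chi:\R^n\to[0,1]$ be smooth, compactly supported, and equal to one near this ball. Multiplying $g$ and $G$ by $\chi$ changes neither reachable set. We use the notation of Section \ref{S4} with $d=n+1$, $x=(z,\gamma)$ and $x_0=(z_0,0)$, and we write $\|v\|_1=\sup|v|+\sup\|Dv\|$.

Let $y_0\in Y$, and let $u(\cdot)$ be a control that is admissible for \eqref{assoc} from $y_0$. Denote the solution by $y(\tau,z)$; in case (C) it does not depend on $z$. We call
\[
a(\tau)(z,\gamma)=\chi(z)\,(g,G)\big(u(\tau),y(\tau,z),z\big)
\]
a \emph{fast signal starting at $y_0$}.

\begin{Lemma}\label{L-fast}
(i) For some $\Lambda$, all fast signals take values in $\mathcal F$.

(ii) The point of $R_\epsilon(T,y_0,z_0)$ given by the control $u(t/\epsilon)$ is within $C\epsilon$ of $E(a(\cdot/\epsilon))$.

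(iii) There is $c_0$ with the following property. If $c$ is a concatenation of $k$ segments of fast signals, defined on $[0,S]$, and $y_0\in Y$, then some fast signal $a$ starting at $y_0$ satisfies
\[
\Big\|\int_0^\tau(a(s)-c(s))\,ds\Big\|_1\le c_0k\qquad\forall\,\tau\in[0,S].
\]
\end{Lemma}

\begin{proof}
In case (C), (i) follows from Assumption \ref{A-smooth}, and the error in (ii) is zero. For (iii), treat the segments in turn. Steer the fast state to the initial state of the segment, and then follow the segment with a delay of at most $S_0$. Stop when the time allotted to this segment ends. Each segment contributes at most $4\Lambda S_0$ to the norm.

In case (S), \eqref{contr} implies that the linearization of \eqref{assoc} in $y$ is exponentially stable, uniformly in the control and in $z$. The first and second $z$-derivatives of $y(\tau,z)$ solve such linear equations with zero initial values. Considering them in turn, we see that the forcing terms, and hence the derivatives, are bounded on the support of $\chi$. This proves (i).

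Let $(y_\epsilon,z_\epsilon)$ be the SP solution. The function $\hat y(t)=y(t/\epsilon,z_\epsilon(t))$ satisfies
\[
\epsilon\hat y'=f(u(t/\epsilon),\hat y,z_\epsilon)+O(\epsilon),\qquad\hat y(0)=y_0 .
\]
By \eqref{contr}, $|\hat y-y_\epsilon|\le C\epsilon$. Gronwall's lemma now gives (ii).

For (iii), concatenate the controls. On each segment, the new and the original fast states solve the same equation. Their initial values are bounded together with their $z$-derivatives. The difference of the states decays exponentially by \eqref{contr}. The difference of their $z$-derivatives solves a stable linear equation with exponentially decaying forcing, so it decays exponentially too. Thus each segment contributes a bounded amount to $\int\|a-c\|_1\,d\tau$.
\end{proof}

Let $\mathcal A$ be the set of all limits of means $S_l^{-1}\int_0^{S_l}a_l\,d\tau$ of fast signals with $S_l\to\infty$. The fields involved are independent of $\gamma$ and vanish for $z$ outside the support of $\chi$. By the Arzel\`a--Ascoli theorem, the means lie in a compact set for $\|\cdot\|_1$, and $\mathcal A$ is compact.

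\begin{Lemma}\label{L-A}
(i) $\tilde R(T,z_0)$ is the set of points $E(\bar a)$, where $\bar a$ is a signal with values in $\mathcal A$.

(ii) The mean of a concatenation of $k$ segments of fast signals, of total duration $S$, is within $c_0k/S$ of $\mathcal A$.

(iii) For each $S>0$, the set $\mathcal A$ lies in the closed convex hull of the means of segments of fast signals of duration $S$.
\end{Lemma}

\begin{proof}
Fix $z$ with $\chi(z)=1$. Passing to subsequences along which both the means and the occupational measures converge, we find that
\[
\{v(z,\gamma):v\in\mathcal A\}=\{(\tilde g(\mu,z),\tilde G(\mu,z)):\mu\in W(z)\}.
\]
So (i) follows from Filippov's lemma. For (ii), repeat the concatenation $l$ times, apply Lemma \ref{L-fast}(iii), divide by $lS$, and let $l\to\infty$ along a subsequence. For (iii), cut a long fast signal into segments of duration $S$. The remainder has no effect on the limit of the means.
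\end{proof}

\begin{proof}[Proof of Theorem \ref{T-main}]
Take $N=\lceil\epsilon^{-1/3}\rceil$ and $h=T/N$, so that $N^{-2}+\epsilon N=O(\epsilon^{2/3})$. From now on, fast signals are read in the slow time $t=\epsilon\tau$.

Consider first a point of $R_\epsilon(T,y_0,z_0)$. By Lemma \ref{L-fast}(ii), it is within $C\epsilon$ of $E(a)$ for a fast signal $a$. Let $a^\flat$ be given by Theorem \ref{T-splice}, and let $k_l$ be the number of its segments in the window $I_l$. Then $\sum_lk_l\le CN$. By Lemma \ref{L-A}(ii), the value of $Pa^\flat$ on $I_l$ is within $c_0k_l\epsilon/h$ of $\mathcal A$. Hence some piecewise constant signal $\bar a$ with values in $\mathcal A$ satisfies
\[
\int_0^T\|Pa^\flat-\bar a\|_1\,dt\le C\epsilon N .
\]
Gronwall's lemma gives $|E(a)-E(\bar a)|\le C(N^{-2}+\epsilon N)$, and $E(\bar a)\in\tilde R(T,z_0)$.

Conversely, consider a point $E(\bar a)\in\tilde R(T,z_0)$. Let $\mathcal B$ be the set of segments of fast signals of slow duration $h$. By Lemma \ref{L-A}(iii) and Proposition \ref{P-library}, there is a concatenation $c$ of at most $CN$ segments of fast signals with $|E(c)-E(\bar a)|\le CN^{-2}$. By Lemma \ref{L-fast}(iii), there is a fast signal $a$ starting at $y_0$ such that $B(t)=\int_0^t(a-c)\,ds$ satisfies $\|B(t)\|_1\le C\epsilon N$. Along the trajectory $x(\cdot)$ of $c$, integration by parts gives
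\[
\int_0^t(a(s)-c(s))(x(s))\,ds=B(t)(x(t))-\int_0^tDB(s)(x(s))\,x'(s)\,ds=O(\epsilon N).
\]
By Gronwall's lemma, $|E(a)-E(c)|\le C\epsilon N$. Finally, $E(a)$ is within $C\epsilon$ of $R_\epsilon(T,y_0,z_0)$ by Lemma \ref{L-fast}(ii). This proves \eqref{main}.
\end{proof}

\begin{Remark}
Suppose that the system is weakly coupled and that the averaged trajectory is generated by an ACG family in the sense of \cite{GMR}. Then each $\mu(t)$ is the limit occupational measure of a member $(u_z(\cdot),y_z(\cdot))$ of the family. In the last part of the proof, $\mathcal B$ may therefore be restricted to segments of these members. So the accuracy $O(\epsilon^{2/3})$ is achieved by a control assembled from $O(\epsilon^{-1/3})$ pieces of the controls $u_z(\cdot)$, with transfers of duration $O(\epsilon)$ between them in case (C). The pieces are those supplied by Theorem \ref{T-splice}. We make no claim about the rate for the particular control constructed in \cite{GMR}.
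\end{Remark}

\end{document}
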